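\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemm}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\title{The price of noise addition\\ in differentially private selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private inference usually computes a function of the data, adds enough noise to make the result private, and post-processes it. Neural augmentation improves the function. We ask how much any choice of function and noise can achieve on the task of selecting, among $N$ candidates, one with a nearly maximal count. The exponential mechanism has error $O(\log N/\varepsilon)$. We prove that one $\varepsilon$-differentially private additive release has optimal error $\Theta(\log^2 N/\varepsilon)$, over all functions, dimensions and data-independent noise distributions, for every $\varepsilon\le1$. With Gaussian noise and sensitivity-to-noise ratio $\mu\le 1$, the optimal error is $\Theta(\log^{3/2}N/\mu)$. These lower bounds use exponentially many users in $N$. They lose only a factor $\log\log N$ with $\log^2N/\varepsilon$, respectively $\log^2N/\mu$, users. With at least that many users and a budget of at most $\log^{-3}N$, we also determine the exponent of $\log N$ for every fixed number $r$ of adaptive releases. It is $1+1/r$ for arbitrary noise under pure privacy, and $1+1/(2^{r+1}-2)$ for Gaussian noise.
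\end{abstract}

\section{Introduction}

A contact tracing system has to decide who gets tested while keeping the health of its users private. The standard way to obtain differential privacy (DP) is to compute a function of the data and add noise calibrated to its sensitivity~\citep{dmns}. Every later step is post-processing and needs no further analysis.

\citet{dna} develop this recipe in two directions. They order the places where noise can enter into three levels (per message, per day, per window), and find in simulations that later noise works better. At the last level, their method DNA adds a Lipschitz neural network to the function. Both improvements enlarge the class of functions that is available before the noise. This raises the following question:

\begin{quote}
If we may use any function and any noise distribution, can one noisy release do as well as the best private algorithm?
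\end{quote}

We show that it cannot, and we determine the loss. Our task is selection, the basic step in allocating a scarce test. The simulations for DNA rely on such a step and assume that a private algorithm for it is available. The obstruction is that additive noise makes likelihood ratios stable in the \emph{output}, in addition to being stable in the data. Since the function is unrestricted, a larger network or better training cannot remove this obstruction.

Our contributions are the following:
\begin{itemize}
\item We determine, up to constants, the optimal selection error of one additive release, for budgets up to $1$ and sufficiently many users. It exceeds the error of the exponential mechanism by a factor $\log N$ for arbitrary noise under pure DP, and by $\sqrt{\log N}$ for Gaussian noise (Theorems~\ref{thm:one} and~\ref{thm:upper}).
\item We show that both gaps remain, up to a factor $\log\log N$, when the number of users is only $\log^2N$ divided by the budget (Theorem~\ref{thm:few}).
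\item We identify a hierarchy above the three levels, indexed by the number of adaptive releases. For budgets up to $\log^{-3}N$ we find the exponent of each fixed level, and every level is strictly better than the one before (Theorems~\ref{thm:rounds} and~\ref{thm:upper}).
\end{itemize}

\section{Related work}

We discuss four lines of work: private contact tracing, optimal noise, private selection, and the information-theoretic tools behind our proofs.

\citet{protect} introduced DP for the risk scores of statistical contact tracing, and \citet{dna} added neural augmentation. Networks with a certified Lipschitz constant have since been shown to be universal approximators of Lipschitz maps~\citep{goujon,murari}. We grant the designer every function, and study the limits that come from the noise.

Additive noise is known to be enough for some tasks. The geometric mechanism is universally optimal for a single count~\citep{grs}, although this strong property fails for most other queries~\citep{brenner}. For linear queries, data-independent noise is optimal up to a constant factor in the budget when the number of users is unrestricted~\citep{bdkt}, and near-optimal noise can be derived from the geometry of the queries~\citep{ht}. In these works the noise is added to the quantity of interest. Our lower bounds allow it to be added to an arbitrary nonlinear encoding of the data.

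The exponential mechanism solves selection with error $O(\log N/\varepsilon)$~\citep{mt}. \citet{steinke} asked whether adaptive Gaussian releases can match this, and gave error $O(\log^{3/2}N)$ at constant budget. \citet{lm} reached $\log N\cdot(\log\log N)^{O(1)}$ with many adaptive queries. Their idea of recursively searching for a random subproblem with a large gap also underlies our algorithm. Lower bounds for selection are known in the local model~\citep{ullman}, where the value of interaction has been studied as well~\citep{jmr}. We are not aware of an earlier lower bound that separates unrestricted additive releases from the exponential mechanism in the central model.

Our one-release proof uses the observation of \citet{pw} that, after additive noise, information quantities are Lipschitz in a transport distance. Our influence bound (Lemma~\ref{lem:influence}) adapts the Fourier and Fisher information bounds of local privacy~\citep{ullman,bco}. The new step is to combine stability in the output with a prior under which a small change of the scores removes a constant fraction of the good candidates.

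\section{Method}

This section defines the task and the mechanisms, and states the lower bounds. Logarithms are natural and $L=\log N$. Further notation is collected in Appendix~\ref{app:notation}.

\subsection{Selection task}

There are $n$ users and $N$ candidates. User $i$ holds a message $x_i\in\{0,1\}^N$, which marks the candidates that this user has exposed. Candidate $v$ has score $s_v(x)=\sum_i x_{iv}$. A mechanism has \emph{error $E$} if, on every dataset $x$, it outputs with probability at least $2/3$ a candidate $\hat v$ such that
\[
s_{\hat v}(x)\ \ge\ \max_v s_v(x)-E .
\]
Let $d(x,x')$ be the number of users whose messages differ. Datasets at distance one are adjacent. A mechanism $M$ is $\varepsilon$-DP if $\Pr[M(x)\in A]\le e^\varepsilon\Pr[M(x')\in A]$ for all adjacent $x,x'$ and all events $A$. Sampling $v$ with probability proportional to $e^{\lambda s_v}$ is $2\lambda$-DP, and misses the maximum by more than $(L+3)/\lambda$ with probability at most $e^{-3}$~\citep{mt}.

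\subsection{Additive mechanisms}

An \emph{additive release} is $Y=F(x)+Z$, where $Z$ is independent of the data. The function $F$ is arbitrary. It takes values in $\Reals^D$ for any $D$, or in any other Polish abelian group, so discrete and modular noise are included.

An \emph{$r$-round additive mechanism} draws a public random seed and makes $r$ such releases with fresh noise. The function and the noise law of each round may depend measurably on the seed and on the earlier releases. The output is any measurable function of the seed and the releases. We consider two kinds of budget.
\begin{itemize}
\item \emph{Pure, with budget $\varepsilon$.} The noise is arbitrary. For every seed and history, release $t$ is $\varepsilon_t$-DP, where $\sum_t\varepsilon_t\le\varepsilon$.
\item \emph{Gaussian, with budget $\mu$.} The noise is $\mathcal N(0,\sigma_t^2I)$. For every seed and history, the function has $\ell_2$-sensitivity at most $\mu_t\sigma_t$, where $\sum_t\mu_t^2\le\mu^2$. This is the accounting of Gaussian DP~\citep{drs}.
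\end{itemize}
The numbers $\varepsilon_t$ and $\mu_t$ are fixed in advance. One pass of any of the three levels of~\citet{dna}, with or without neural augmentation, has the form of a single additive release. We require the whole noisy vector to be private. Report-noisy-max is therefore not a one-round additive mechanism at its usual budget, since only its winning index is private.

The next lemma is the only property of additive noise that we use in the pure case.

\begin{lemm}\label{lem:stable}
Let $F(x)+Z$ be $\varepsilon$-DP, and let $P,Q$ be its output laws under any two distributions on datasets. If $d(x,x')\le m$ and $w=F(x')-F(x)$, then for almost every $y$,
\[
\Big|\log\frac{dP}{dQ}(y+w)-\log\frac{dP}{dQ}(y)\Big|\le2\varepsilon m .
\]
\end{lemm}
\begin{proof}
All output laws have the same null sets. By group privacy, the law $\nu$ of $Z$ satisfies $e^{-\varepsilon m}\nu(A)\le\nu(A+w)\le e^{\varepsilon m}\nu(A)$ for every $A$. Addition is commutative, so every translate of $\nu$ satisfies the same inequalities, and so do the mixtures $P$ and $Q$. Finally, $\frac{dP}{dQ}(\cdot+w)$ is the density of $P(\cdot+w)$ with respect to $Q(\cdot+w)$.
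\end{proof}

\subsection{Lower bounds}

In the three theorems below, $N$ exceeds an absolute constant and $c>0$ is an absolute constant.

\paragraph{One release:} Our main result covers all budgets up to $1$.

\begin{theorem}\label{thm:one}
Let $0<\varepsilon,\mu\le1$.
\begin{enumerate}
\item[(a)] If $n\ge5^N/\varepsilon^2$, every one-round pure additive mechanism with budget $\varepsilon$ has error at least $L^2/(1000\,\varepsilon)$.
\item[(b)] If $n\ge5^N/\mu^2$, every one-round Gaussian mechanism with budget $\mu$ has error at least $L^{3/2}/(200\,\mu)$.
\end{enumerate}
Both bounds already hold for a fixed public contact graph with one private bit per user, that is, when each $x_i$ is either zero or a known vector.
\end{theorem}

\noindent\textit{Proof sketch: } Let each score be $u$ times the maximum of three independent Gumbel variables. By independence, any output carries at least twice as much information about two of the three Gumbel vectors as about one. However, the maximum of two Gumbel variables is one Gumbel variable shifted by $\log2$. The two situations can therefore be coupled by changing $O(u)$ users, and by Lemma~\ref{lem:stable} the two informations differ by $O(\varepsilon u)$. Hence both are $O(\varepsilon u)$. Error $uL/5$ requires information of order $L$, which forces $u=\Omega(L/\varepsilon)$. For Gaussian noise, splitting the noise in two parts replaces Lemma~\ref{lem:stable}. The full proof is in Appendix~\ref{app:one}.\qed

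\paragraph{Few users:} A different argument avoids the large population.

\begin{theorem}\label{thm:few}
Let $0<\varepsilon,\mu\le1$.
\begin{enumerate}
\item[(a)] If $n\ge L^2/\varepsilon$, every one-round pure additive mechanism with budget $\varepsilon$ has error at least $cL^2/(\varepsilon\log L)$.
\item[(b)] If $n\ge L^2/\mu$, every one-round Gaussian mechanism with budget $\mu$ has error at least $cL^{3/2}/(\mu\log L)$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof sketch: } Suppose that the output reveals that $v$ has a high score. By stability, it still does so after the score of $v$ is lowered a little. Under an exponential prior, there are many more candidates at the lower score, so the output must reveal many candidates at once. This contradicts a bound on the total influence of the candidates. See Appendices~\ref{app:prior}--\ref{app:gauss}.\qed

\paragraph{Several releases:} Later releases can use what earlier ones have revealed, but only at a limited rate.

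\begin{theorem}\label{thm:rounds}
Let $1\le r\le L$ and $0<\varepsilon,\mu\le L^{-3}$.
\begin{enumerate}
\item[(a)] If $n\ge L^2/\varepsilon$, every $r$-round pure additive mechanism with budget $\varepsilon$ has error at least $c\,(L/\varepsilon)\,(L/\log L)^{1/r}$.
\item[(b)] If $n\ge L^2/\mu$, every $r$-round Gaussian mechanism with budget $\mu$ has error at least $c\,(L/\mu)\,L^{1/(2^{r+1}-2)}$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof sketch: } Let $K$ be the error divided by $L/\varepsilon$, or by $L/\mu$. If the transcript has log-likelihood ratio at most $k$, one more release raises this to $O(K(k+\log L))$ in the pure case and to $O(K^2k^2)$ in the Gaussian case. Selection requires it to reach order $L$. See Appendices~\ref{app:pure} and~\ref{app:gauss}.\qed

\section{Iterated noise addition}

We now give matching upper bounds, for a more general problem. Let $q(x)\in\Reals^N$ be a vector whose coordinates each have sensitivity at most $\lambda$. We want to sample from $\operatorname{softmax}(q)$. Selection is the case $q=\lambda s$. Any $\lambda$-DP mechanism $M$ with $N$ possible outputs is the case $q_v=\log\Pr[M(x)=v]$.

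By the Gumbel-max identity, it suffices to find the largest coordinate after adding public Gumbel variables. As in stability-based release~\citep{dl}, this is cheap when the winner has a large lead. For a vector $a$, define
\[
\operatorname{lead}(a)_l=\Big(a_l-\max_{l'\ne l}a_{l'}\Big)_+ .
\]
The typical lead is only constant, but among $M$ independent perturbations there are some with a lead of order $\log M$. Finding one of them is a smaller instance of the same problem. Algorithm~\ref{alg} applies this reduction repeatedly.

Put $a_t=t/r$ in the pure case and $a_t=(2^t-1)/(2^r-1)$ in the Gaussian case. Let $N_0=1$, $N_r=N$, and $N_t=\lceil\exp(L^{a_t})\rceil$ for $0<t<r$.

\begin{algorithm}[ht]
\caption{Sampling from a softmax with $r$ additive releases}\label{alg}
\begin{algorithmic}
\Require $q(x)\in\Reals^N$ with coordinatewise sensitivity $\lambda$; budget $\varepsilon$ or $\mu$
\State Draw independent standard Gumbel $G^{(t)}_{jl}$ for $t\le r$, $j\le N_{t-1}$, $l\le N_t$ \Comment{Public seed}
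\State $q^{(r)}\gets q$, and $q^{(t-1)}_j\gets\max_l\big(q^{(t)}_l+G^{(t)}_{jl}\big)$ for $t=r,\dots,1$ \Comment{Not released}
\State $j_0\gets1$
\For{$t=1,\dots,r$}
\State Draw $Z_t\in\Reals^{N_t}$ with i.i.d.\ $\mathrm{Laplace}(2\lambda r/\varepsilon)$ or $\mathcal N(0,4\lambda^2r/\mu^2)$ entries
\State $Y_t\gets\operatorname{lead}\big(q^{(t)}+G^{(t)}_{j_{t-1},\cdot}\big)+Z_t$ \Comment{Additive release}
\State $j_t\gets\arg\max_lY_{t,l}$ \Comment{Post-processing}
\EndFor
\State \Return $j_r$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $N\ge3$, $r\ge1$ and $\beta\in(0,1)$. Algorithm~\ref{alg} is an $r$-round additive mechanism with the given budget. There is a constant $c_{r,\beta}>0$ such that its output is within total variation distance $\beta$ of $\operatorname{softmax}(q(x))$, on every dataset, whenever
\[
\lambda\le c_{r,\beta}\,\varepsilon\,L^{-1/r}\quad\text{(pure)},\qquad
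\lambda\le c_{r,\beta}\,\mu\,L^{-1/(2^{r+1}-2)}\quad\text{(Gaussian)}.
\]
In particular, for every $n$, selection is possible with error $O_r(L^{1+1/r}/\varepsilon)$ and $O_r(L^{1+1/(2^{r+1}-2)}/\mu)$, respectively.
\end{theorem}

\begin{proof}
Every coordinate of every $q^{(t)}$ has sensitivity at most $\lambda$. Suppose $\|a-a'\|_\infty\le\lambda$. If $a$ and $a'$ have the same winner, their leads differ by at most $2\lambda$. If the winners are $l\neq l'$, the leads sum to at most $(a_l-a_{l'})+(a'_{l'}-a'_l)\le2\lambda$. Thus each released function has $\ell_1$- and $\ell_2$-sensitivity at most $2\lambda$, which gives the budget.

First run the algorithm without the noise $Z_t$. In each row of $G^{(t)}$, the winning index has law $\operatorname{softmax}(q^{(t)})$ and is independent of the winning value. The index $j_{t-1}$ depends on $G^{(t)}$ only through the winning values. Hence, given $G^{(t+1)},\dots,G^{(r)}$, the index $j_t$ has law $\operatorname{softmax}(q^{(t)})$. In particular, $j_r$ has the desired law.

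The same fact for $j_{t-1}$ allows us to apply Lemma~\ref{lem:gap} in Appendix~\ref{app:gap}. Except with probability $\beta/(2r)$, the lead in round $t$ is at least
\[
\frac{\beta(1+\log N_{t-1})}{8r}\ \ge\ \frac{\beta L^{a_{t-1}}}{8r}.
\]
We have $\log N_t\le2L^{a_t}$. So, except with probability $\beta/(2r)$, the norm $\|Z_t\|_\infty$ is at most $C_{r,\beta}\lambda L^{a_t}/\varepsilon$ in the pure case and $C_{r,\beta}\lambda L^{a_t/2}/\mu$ in the Gaussian case. The exponents satisfy $a_t-a_{t-1}=1/r$ and $a_t/2-a_{t-1}=1/(2^{r+1}-2)$, respectively. For small $c_{r,\beta}$ the noise is therefore below half the lead. With probability at least $1-\beta$, the noisy run then makes the same choices as the noiseless run.

For selection, take $q=\lambda s$ and $\beta=1/4$, and note that $1/4+e^{-3}<1/3$.
\end{proof}

\section{Summary of results}

Table~\ref{tab} collects the bounds. In the regime of Theorem~\ref{thm:rounds}, $r+1$ releases beat $r$ releases by a power of $\log N$, for every fixed $r$. In the same regime, reaching error $O(L/\varepsilon)$ takes $\Omega(\log\log N)$ pure additive rounds, and reaching $O(L/\mu)$ takes at least $\log_2\log\log N-O(1)$ Gaussian rounds.

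\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
Mechanism & Lower bound & Upper bound & Budget $b$ & Users\\
\midrule
One release, any noise, pure & $L^2$ & $L^2$ & $b\le1$ & $n\ge5^N/b^2$\\
 & $L^2/\log L$ & $L^2$ & $b\le1$ & $n\ge L^2/b$\\
One release, Gaussian & $L^{3/2}$ & $L^{3/2}$ & $b\le1$ & $n\ge5^N/b^2$\\
 & $L^{3/2}/\log L$ & $L^{3/2}$ & $b\le1$ & $n\ge L^2/b$\\
$r$ releases, any noise, pure & $L(L/\log L)^{1/r}$ & $L^{1+1/r}$ & $b\le L^{-3}$ & $n\ge L^2/b$\\
$r$ releases, Gaussian & $L^{1+1/(2^{r+1}-2)}$ & $L^{1+1/(2^{r+1}-2)}$ & $b\le L^{-3}$ & $n\ge L^2/b$\\
\bottomrule
\end{tabular}
\caption{Selection error multiplied by the budget $b\in\{\varepsilon,\mu\}$, up to constants, for fixed $r$. The last two columns are needed only for the lower bounds. The exponential mechanism achieves $L=\log N$.}
\label{tab}
\end{table}

The results also give the worst-case cost of converting a pure DP algorithm into one additive release. By Theorem~\ref{thm:upper}, every $\lambda$-DP algorithm with $N$ outputs can be simulated, within total variation $1/4$, by one pure additive release with budget $O(\lambda L)$. By Theorem~\ref{thm:one}, when $\lambda\le1/L$ and $n$ is large enough, the exponential mechanism needs budget $\Omega(\lambda L)$.

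\section{Discussion and conclusion}

We have determined how well one noisy release can select, when the function in front of the noise is unrestricted. Learning that function can still improve an individual risk score, as the experiments of~\citet{dna} show. It cannot close the worst-case gap to the exponential mechanism when the task is to choose among many candidates. Our bounds are asymptotic in $N$, and we have not optimized the constants.

Two questions remain open. First, our multi-round lower bounds need a small budget, and we do not know whether they extend to $\varepsilon=1$. Second, we do not cover $(\varepsilon,\delta)$-DP with non-Gaussian noise. The answer there must depend on $\delta$, because truncated Laplace noise in Algorithm~\ref{alg} gives error $O(L\log(1/\delta)/\varepsilon)$ in one round.

For the design of private systems, the results suggest spending the budget on the decision itself, or on a few adaptive releases, when there are many options to choose from.

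\appendix
\section{Appendix}

\subsection{Notation and background}\label{app:notation}

\begin{itemize}
\item $b$ is the budget, either $\varepsilon$ or $\mu$. The symbol $\vee$ is the coordinatewise maximum, and $I(\cdot\,;\cdot)$ is mutual information.
\item A standard Gumbel variable has $\Pr[G\le t]=\exp(-e^{-t})$. The maximum of two independent copies has the law of $G+\log2$.
\item $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It does not increase under post-processing. We use the same letter for a law and its density.
\item In the lower bounds, $N$ is larger than an absolute constant, and unused users hold the zero message. Each proof uses an input distribution that does not depend on the mechanism. We therefore fix a seed on which the success probability under this distribution is at least $2/3$.
\end{itemize}
For every function $\psi$ with values in $[0,1]$,
\begin{equation}\label{eq:hell}
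\E_P\psi\le2\E_Q\psi+2h^2(P,Q),\qquad P(\{P>4Q\})\le4h^2(P,Q).
\end{equation}
The first inequality follows from $p\le2q+2(\sqrt p-\sqrt q)^2$. The second holds because $(\sqrt p-\sqrt q)^2\ge p/4$ when $p>4q$.

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

Let $u=\lfloor L/(100\varepsilon)\rfloor$ in part (a) and $u=\lfloor\sqrt L/(20\mu)\rfloor$ in part (b). It suffices to rule out error $uL/5$. Put
\[
H=\lfloor uL/2\rfloor,\qquad A=(H+1)^{2N},\qquad R=\lceil8u\log A\rceil .
\]

\paragraph{Step 1: datasets with prescribed scores.}
For each nonempty $S\subseteq[N]$, take a block of $2^NR+H+2u$ users with public contact list $S$. In total this is at most $5^N/b^2$ users. The first $c_S$ users of the block hold $\one_S$, and the others hold zero. The distance between two such datasets is the $\ell_1$-distance between their count vectors.

For $z\in\{0,\dots,H\}^N$, define a law $\mathcal X(z)$ as follows. For $|S|\ge2$, the counts $c_S$ are independent and uniform on $\{R,\dots,2R-1\}$. The remaining counts are
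\[
c_{\{v\}}=2^NR+z_v-\sum_{S\ni v,\ |S|\ge2}c_S\ \in\ [2R,\ 2^NR+H].
\]
The scores are then exactly $s_v=2^NR+z_v$.

Suppose that $w=z'-z$ has $\|w\|_\infty\le u$. Then $w=\sum_{j=1}^u(\one_{\{w\ge j\}}-\one_{\{w\le-j\}})$. Changing the counts of these level sets by $\pm1$ turns $X\sim\mathcal X(z)$ into a dataset $\tilde X$ with scores $2^NR+z'$ and $d(X,\tilde X)\le2u$. The uniform counts move by at most $2u$ in total, and together with the scores they determine the singleton counts. So the law of $\tilde X$ is within total variation $2u/R$ of $\mathcal X(z')$.

\paragraph{Step 2: a small change doubles the information.}
Let $\zeta(t)=\min\{H,\max\{0,\lfloor ut\rfloor\}\}$, applied coordinatewise. Let $G,G'\in\Reals^N$ have independent standard Gumbel entries, and put
\[
z^-=\zeta\big(G\vee(G'+\log2)\big),\qquad z^+=\zeta\big((G+\log2)\vee G'\big),\qquad X^\pm\sim\mathcal X(z^\pm).
\]
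For comparison, take three independent Gumbel vectors and $X\sim\mathcal X(\zeta(G^1\vee G^2\vee G^3))$. Then $(G^1,X)$ has the law of $(G,X^-)$, and $((G^1\vee G^2)-\log2,X)$ has the law of $(G,X^+)$. The dataset $X$ depends on $G^1,G^2$ only through their maximum. As $G^1$ and $G^2$ are independent, every mechanism $M$ satisfies
\[
I(G;M(X^+))=I(G^1,G^2;M(X))\ge I(G^1;M(X))+I(G^2;M(X))=2I(G;M(X^-)).
\]

Since $\|z^+-z^-\|_\infty\le u$, Step 1 gives $\tilde X$ with $d(X^-,\tilde X)\le2u$ such that $(G,\tilde X)$ is within total variation $\eta=2u/R$ of $(G,X^+)$. All these datasets depend on $G$ only through $\bar G=(\zeta(G),\zeta(G+\log2))$, which takes at most $A$ values.

Couple $(\bar G,M(\tilde X))$ and $(\bar G,M(X^+))$ so that they differ with probability at most $\eta$. Conditioning on whether they differ shows that the two conditional entropies of $\bar G$ given the output differ by at most $\log2+\eta\log A\le1$. Therefore, for every mechanism $M$,
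\begin{equation}\label{eq:double}
2I(G;M(X^-))\le I(G;M(\tilde X))+1 .
\end{equation}

\paragraph{Step 3: a small change adds little information.}
Write $Y=F(X^-)+Z$ and $\tilde Y=F(\tilde X)+Z$, with the same noise.

In part (a), let $f(g,\cdot)$ be the log-density of the law of $\tilde Y$ given $\bar G=g$, with respect to the law of $\tilde Y$. Lemma~\ref{lem:stable} gives $f(\bar G,Y)\ge f(\bar G,\tilde Y)-4\varepsilon u$ almost surely. Also $\E e^{f(\bar G,y)}=1$ for almost every fixed $y$. The Donsker--Varadhan inequality now yields
\[
I(G;Y)\ge\E f(\bar G,Y)\ge I(G;\tilde Y)-4\varepsilon u .
\]
With~\eqref{eq:double}, we obtain $I(G;Y)\le4\varepsilon u+1\le0.04L+1$.

In part (b), rescale so that $Z$ is standard Gaussian and $F$ has sensitivity at most $\mu$. Put $J(s)=I(G;F(X^-)+\sqrt s\,Z)$ and $W=F(\tilde X)-F(X^-)$, so that $\|W\|\le2u\mu$. With independent standard Gaussians $Z_1,Z_2$, the release $F(\tilde X)+\sqrt s\,Z$ can be realized as the sum of
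\[
O_1=F(X^-)+\sqrt{2s/3}\,Z_1\qquad\text{and}\qquad O_2=W+\sqrt{s/3}\,Z_2 .
\]
We have $I(G;O_2\mid O_1)\le I(W;O_2)\le\frac3{2s}\E\|W\|^2\le6u^2\mu^2/s$. Hence~\eqref{eq:double} gives, for every $s>0$,
\[
2J(s)\le J(2s/3)+6u^2\mu^2/s+1 .
\]
Iterate this inequality and use $J\le\log A$. The result is
\[
I(G;Y)=J(1)\le\sum_{j\ge0}2^{-j-1}\big(6u^2\mu^2(3/2)^j+1\big)=12u^2\mu^2+1\le0.03L+1 .
\]

\paragraph{Step 4: selection needs more information.}
Put $q=G^1\vee G^2\vee G^3$. With probability $1-e^{-3\sqrt N}$, some $\zeta(q_v)$ equals $H$. In that case, error $uL/5$ implies $\zeta(q_{\hat v})\ge H-uL/5\ge uL/4$, and so $q_{\hat v}\ge L/4$. A successful mechanism achieves this with probability at least $0.6$. By symmetry, $\Pr[G^1_{\hat v}\ge L/4]\ge0.2$.

If $\hat v$ were independent of $G^1$, this probability would be at most $e^{-L/4}$. Data processing gives $I(G;Y)\ge0.05L-\log2$, which contradicts Step 3.\qed

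\subsection{A product prior}\label{app:prior}

Theorems~\ref{thm:few} and~\ref{thm:rounds} use the following distribution. From now on $n$ is the number of users actually used. Every choice below satisfies $1024L\le n\le L^2/b$.

Let $q_1,\dots,q_N$ be independent exponential variables with mean one. Given $q$, the entries $X_{iv}$ are independent Bernoulli variables with means
\[
\theta_v=\frac12+\frac{\min(q_v,L/2)}{2L}\in\Big[\frac12,\frac34\Big].
\qquad\text{Put}\quad u=\frac n{2L},\quad K=bu .
\]
For a mechanism $M$, let $P_q$ be the law of $M(X)$ given $q$. Let $P^\rho_{q,v}$ be this law after replacing $q_v$ by $(q_v-\rho)_+$. Thus $P^0_{q,v}=P_q$, and $P^\infty_{q,v}$ does not depend on $q_v$.

\paragraph{Lowering one score:}
Switch each $1$ in column $v$ of $X$ to $0$, independently, with a suitable probability of at most $\rho/L$. This gives a dataset $X'$ from the product law with $q_v$ lowered by $\rho$. Given $X$, the expected number of changes is at most $2u\rho$, so
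\begin{equation}\label{eq:couple}
\Pr[\,d(X,X')\le4u\rho\mid X\,]\ge1/2 .
\end{equation}

\paragraph{Two inequalities:}
Let $f$ be a Hilbert-valued function of the dataset. Differentiating the product law gives
\[
\partial_{\theta_v}\E[f\mid q]=\sum_i\E\Big[f\cdot\frac{X_{iv}-\theta_v}{\theta_v(1-\theta_v)}\ \Big|\ q\Big].
\]
Apply Cauchy--Schwarz over $i$, Bessel's inequality over $v$, and $\theta_v(1-\theta_v)\ge3/16$. This gives
\begin{equation}\label{eq:bessel}
\sum_v\big\|\partial_{q_v}\E[f\mid q]\big\|^2\le\frac{16u^2}{3n}\sum_i\Var\big(\E[f\mid X_i,q]\ \big|\ q\big).
\end{equation}
For a Hilbert-valued Lipschitz function $g$ on $[0,\infty)$, integration by parts and Cauchy--Schwarz give Hardy's inequality
\begin{equation}\label{eq:hardy}
\int_0^\infty\|g(t)-g(0)\|^2e^{-t}dt\le4\int_0^\infty\|g'(t)\|^2e^{-t}dt .
\end{equation}

\begin{lemm}\label{lem:influence}
Suppose that $\chi^2(M(x)\|M(x'))\le7b^2$ for all adjacent $x,x'$. Then, for every $\rho\ge0$,
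\[
\sum_v\E_q\,h^2(P^\rho_{q,v},P^\infty_{q,v})\le40K^2e^{-\rho}.
\]
\end{lemm}
\begin{proof}
Let $p_x$ be the density of $M(x)$. Apply~\eqref{eq:bessel} to $f(x)=p_x(y)$, divide by $4P_q(y)$, and integrate over $y$. The integral of $\Var(\E[p_X(y)\mid X_i,q]\mid q)/P_q(y)$ is the mean $\chi^2$-divergence of the output law given $X_i$ from $P_q$. By joint convexity it is at most $7b^2$. Hence $\sum_v\|\partial_{q_v}\sqrt{P_q}\|_{L_2}^2\le\frac{28}3K^2$.

Applying~\eqref{eq:hardy} in each coordinate proves the case $\rho=0$. For general $\rho$, the two laws agree when $q_v\le\rho$. The event $q_v>\rho$ has probability $e^{-\rho}$, and on this event $q_v-\rho$ is again exponential.
\end{proof}

For $b\le1$, the hypothesis holds for every $\varepsilon$-DP mechanism, where $\chi^2\le(e^\varepsilon-1)^2$. It also holds for every Gaussian mechanism with budget at most $\sqrt2\mu$, where composition of R\'enyi divergences of order two gives $\chi^2\le e^{2\mu^2}-1$.

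\begin{lemm}\label{lem:end}
Let $n\ge1024L$.
\begin{enumerate}
\item[(i)] If $\Pr[q_{\hat v}\ge L/4]\le1/3$, then the output is within $n/16$ of the maximum with probability less than $2/3$.
\item[(ii)] Suppose that $M$ satisfies the hypothesis of Lemma~\ref{lem:influence}, that $K\le L$, and that for all $q,v$,
\[
P_q(\hat v=v)\le e^{L/8}P^\infty_{q,v}(\hat v=v)+\eta_{q,v},\qquad\text{where }\eta_{q,v}\ge0\text{ and }\sum_v\E\,\eta_{q,v}\le\frac14 .
\]
Then $\Pr[q_{\hat v}\ge L/4]\le1/3$.
\end{enumerate}
\end{lemm}
\begin{proof}
(i) Except with probability $e^{-\sqrt N}+2Ne^{-n/512}=o(1)$, some $\theta_v$ equals $3/4$ and all scores satisfy $|s_v-n\theta_v|\le n/32$. If in addition $q_{\hat v}<L/4$, then $\theta_{\hat v}<5/8$, and the output misses the maximum by more than $n/16$.

(ii) By~\eqref{eq:hell} and Lemma~\ref{lem:influence}, $\sum_v\E P^\infty_{q,v}(\hat v=v)\le2+80K^2$. Since $P^\infty_{q,v}$ does not depend on $q_v$,
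\[
\Pr[q_{\hat v}\ge L/4]\le\tfrac14+e^{L/8}e^{-L/4}(2+80K^2)\le\tfrac13 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:few}(a) and~\ref{thm:rounds}(a)}\label{app:pure}

Assume either that $r=1$ and $\varepsilon\le1$, or that $2\le r\le L$ and $\varepsilon\le L^{-3}$. Put
\[
\kappa=\Big(\frac L{80\log L}\Big)^{1/r}\ge1,\qquad n=\Big\lfloor\frac{L\kappa}{12\varepsilon}\Big\rfloor,\qquad\text{so that }K\le\kappa/24 .
\]
It suffices to verify the condition of Lemma~\ref{lem:end}(ii). Let $k_0=0$ and define
\[
\rho_t=k_{t-1}+4\log L,\qquad m_t=4u\rho_t,\qquad k_t=3\varepsilon m_t+\log8 .
\]
Then $\rho_{t+1}\le(\kappa/2)\rho_t+5\log L$. Hence $k_r\le\rho_{r+1}\le10\kappa^r\log L=L/8$.

Fix $q$ and $v$. Write $P=P_q$ and $P^\rho=P^\rho_{q,v}$ for laws of the transcript, and use the same letters for the densities of its prefixes. Let $\Lambda_t$ be the ratio $P/P^\infty$ on the first $t$ releases, with $\Lambda_0=1$. Define
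\[
A_t=\{\Lambda_{t-1}\le e^{k_{t-1}},\ \Lambda_t>e^{k_t}\}.
\]
These events cover $\{\Lambda_r>e^{k_r}\}$, so we may take $\eta_{q,v}=\sum_tP(A_t)$. We will show that
\begin{equation}\label{eq:At}
P(A_t)\le2N^{-2}+250\,e^{k_{t-1}}h^2(P^{\rho_t},P^\infty).
\end{equation}
Lemma~\ref{lem:influence} then gives $\sum_v\E\,\eta_{q,v}\le r(2/N+10^4K^2L^{-4})=o(1)$, as required.

\paragraph{Transporting the event:}
Fix $t$, and abbreviate $\rho=\rho_t$, $m=m_t$, $k=k_{t-1}$ and $h^2=h^2(P^\rho,P^\infty)$. Couple $X$ and $X'$ as in~\eqref{eq:couple}. Generate the first $t-1$ releases $\tau$ from $X$. With the function and noise of round $t$ for this history, put $Y=F(X)+Z$ and $Y'=F(X')+Z$.

The transcript is $\varepsilon$-DP, so~\eqref{eq:couple} and group privacy give $P^\rho\ge\frac12e^{-\varepsilon m}P$. Given $\tau$, the laws of release $t$ under $P$ and $P^\infty$ are mixtures to which Lemma~\ref{lem:stable} applies. Thus, if $(\tau,Y)\in A_t$ and $d(X,X')\le m$,
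\[
\frac{P^\rho}{P^\infty}(\tau,Y')>\frac12e^{-\varepsilon m}e^{k_t-2\varepsilon m}=4 .
\]
Let $B=\{(\tau,y):P^\rho(\tau,y)>4P^\infty(\tau,y)\}$. Given $X$, the dataset $X'$ is independent of $(\tau,Z)$. So~\eqref{eq:couple} implies
\begin{equation}\label{eq:hybrid}
P(A_t)\le2\Pr\big[\Lambda_{t-1}(\tau)\le e^k,\ (\tau,Y')\in B\big].
\end{equation}
For $t=1$, the release $Y'$ has law $P^\rho$, and~\eqref{eq:hell} gives $P(A_1)\le8h^2$. This completes the case $r=1$.

\paragraph{Changing the history:}
For $t\ge2$, the history in~\eqref{eq:hybrid} comes from $X$, while the last release comes from $X'$. This is the only place where we use the small budget. We have $\varepsilon n\le L^{3/2}/12$ and $n\varepsilon^2\le L^{-3/2}$.

For fixed $\tau$, the log-density $\ell(x)=\log p_x(\tau)$ changes by at most $\varepsilon$ per user. McDiarmid's inequality and its exponential moment form give
\[
\Pr\big[|\ell(X)-\E\ell(X)|>\tfrac12\big]\le2e^{-1/(2n\varepsilon^2)},\qquad0\le\log P(\tau)-\E\ell(X)\le n\varepsilon^2/8 .
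\]
The same holds for $X'$ and $P^\rho$. The joint law of $(X,X',\tau)$ has density $p_X(\tau)/P(\tau)\le e^{\varepsilon n}$ relative to the law in which $\tau$ is independent of $(X,X')$. Hence, except with probability $4\exp(L^{3/2}/12-L^{3/2}/2)\le N^{-2}$,
\[
p_X(\tau)\le e\,P(\tau)\qquad\text{and}\qquad P^\rho(\tau)\le e\,p_{X'}(\tau).
\]
By~\eqref{eq:hell}, the event that $\Lambda_{t-1}(\tau)\le e^k$ and $P^\infty(\tau)>4P^\rho(\tau)$ has probability at most $4e^kh^2$.

Outside these two exceptional events, $\Lambda_{t-1}(\tau)\le e^k$ implies $p_X(\tau)\le4e^{k+2}p_{X'}(\tau)$. The remaining probability in~\eqref{eq:hybrid} is therefore at most $4e^{k+2}P^\rho(B)\le16e^{k+2}h^2$. Adding the three terms proves~\eqref{eq:At}.\qed

\subsection{Proof of Theorems~\ref{thm:few}(b) and~\ref{thm:rounds}(b)}\label{app:gauss}

We rescale every release so that its noise is standard Gaussian.

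\paragraph{One release:}
Take $n=\lfloor L^{3/2}/(300\mu\log L)\rfloor$, so that $K\le\sqrt L/(600\log L)$. Let $\rho=4\log L$. Split $Z=Z_1+Z_2$ into independent $\mathcal N(0,I/2)$ parts. Let $g_v(o)$ be the probability that the mechanism outputs $v$ on seeing $o+Z_2$.

If $d(x,x')\le4u\rho$, then $w=F(x)-F(x')$ satisfies $\omega:=\sqrt2\|w\|\le\sqrt L/25$. The log-likelihood ratio of $Z_2+w$ against $Z_2$ has law $\mathcal N(\omega^2/2,\omega^2)$. It exceeds $\omega^2/2+2\omega\sqrt L$ with probability at most $N^{-2}$, and this threshold is at most $L/12$. Thus
\[
g_v(o+w)\le\psi_v(o)+N^{-2},\qquad\text{where }\psi_v=\min(1,e^{L/12}g_v).
\]
Let $Q^\rho_{q,v}$ denote the laws of Appendix~\ref{app:prior} for the mechanism $F+Z_1$, which has budget $\sqrt2\mu$. By~\eqref{eq:couple} and then~\eqref{eq:hell},
\begin{align*}
P_q(\hat v=v)&\le2\E_{Q^\rho_{q,v}}\psi_v+2N^{-2}\\
&\le4e^{L/12}P^\infty_{q,v}(\hat v=v)+4h^2(Q^\rho_{q,v},Q^\infty_{q,v})+2N^{-2}.
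\end{align*}
By Lemma~\ref{lem:influence}, the expectations of the last two terms sum over $v$ to at most $160K^2L^{-4}+2/N$. Lemma~\ref{lem:end} rules out error $n/16$. This proves Theorem~\ref{thm:few}(b).

\paragraph{A tail bound:}
Suppose that $n\mu^2\le K^2$. Let $F$ have $\ell_2$-sensitivity at most $\mu$, and put $\xi=\|F(X)-\E F(X)\|$, where the expectation includes $q$. We claim that, for an absolute constant $C_0\ge10$,
\begin{equation}\label{eq:tail}
\Pr[\xi>C_0Ks]\le e^{-s}\qquad\text{for all }s\ge1 .
\end{equation}
By~\eqref{eq:hardy} and the Efron--Stein inequality, the law of $q$ satisfies the Poincar\'e inequality $\Var g\le4\,\E\sum_v\|\partial_vg\|^2$. With~\eqref{eq:bessel}, this gives $\Var\E[F\mid q]\le24K^2$. Efron--Stein also gives $\Var(F\mid q)\le n\mu^2\le K^2$. So $\E\xi\le5K$.

The scalar $\xi$ has sensitivity at most $\mu$. Given $q$, it is therefore subgaussian at scale $\mu\sqrt n\le K$. By~\eqref{eq:bessel}, the function $\E[\xi\mid q]$ is $3K$-Lipschitz in $q$ for the Euclidean norm. A Poincar\'e inequality with constant $4$ implies $\Pr[|g-\E g|>s]\le Ce^{-s/C}$ for all $1$-Lipschitz $g$, with an absolute constant $C$~\citep{gm}. Adding the mean and the two deviations proves~\eqref{eq:tail}.

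\paragraph{Several releases:}
Put $\kappa=(L/40)^{1/(2^{r+1}-2)}\ge1$ and $n=\lfloor2L\kappa/(7C_0\mu)\rfloor$. Then $1/(14C_0)\le K\le\kappa/(7C_0)$. Since $\mu\le L^{-3}$, we have $n\mu^2=2KL\mu\le K^2$. Again it suffices to rule out error $n/16$.

If $\kappa^2<10$, then $K\le1/20$. By~\eqref{eq:hell} and Lemma~\ref{lem:influence}, Lemma~\ref{lem:end}(ii) applies with $\eta_{q,v}=2h^2(P_q,P^\infty_{q,v})$, because $80K^2\le1/4$.

Now let $\kappa^2\ge10$ and put $\Gamma=1+4C_0^2K^2$, so that $5\Gamma\le\kappa^2$. Define $k_0=5$ and $k_t=\Gamma k_{t-1}^2$. Then $k_r=5(5\Gamma)^{2^r-1}\le L/8$.

Let $Q$ be the law of a transcript that ignores the data: in each round, the function chosen for the current history is replaced by its mean under the prior. Let $\Lambda_t=p_X/Q$ on the first $t$ releases. Then
\[
\log\Lambda_t=\log\Lambda_{t-1}+\xi_t^2/2+\xi_tW_t,
\]
where $\xi_t$ is the distance of $F_t(X)$ from its prior mean, and $W_t$ is standard normal given $X$ and the history.

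Write $k=k_{t-1}$. Under $Q$, the history is independent of $X$. So a change of measure and~\eqref{eq:tail} give
\[
\Pr[\Lambda_{t-1}\le e^k,\ \xi_t>2C_0Kk]\le e^ke^{-2k}.
\]
Markov's inequality gives $\Pr[\xi_tW_t>\xi_t^2/2+k]\le e^{-k}$. Outside these two events, $\Lambda_{t-1}\le e^k$ implies $\log\Lambda_t\le2k+4C_0^2K^2k^2\le k_t$. Hence $\Pr[\Lambda_r>e^{L/8}]\le2\sum_{t\ge0}e^{-k_t}<0.02$.

Under $Q$, the output is independent of $q$. It follows that $\Pr[q_{\hat v}\ge L/4]\le0.02+e^{L/8}e^{-L/4}\le1/3$. Lemma~\ref{lem:end}(i) completes the proof of Theorem~\ref{thm:rounds}(b).\qed

\subsection{The lead of the selected row}\label{app:gap}

\begin{lemm}\label{lem:gap}
Fix a vector $q$ with at least two coordinates. Let $G_{jl}$ be independent standard Gumbel variables, for $j=1,\dots,M$. Choose a row $J$ with probability proportional to $\exp\max_l(q_l+G_{jl})$. Let $g$ be the difference between the two largest entries of $q+G_{J,\cdot}$. Then, for every $\gamma>0$,
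\[
\Pr[g<\gamma]\le\frac{4\gamma}{1+\log M}.
\]
\end{lemm}
\begin{proof}
Shift $q$ so that $\sum_le^{q_l}=1$. The variables $e^{-q_l-G_{jl}}$ are independent and exponential with rates $e^{q_l}$. The minimum $T_j$ of row $j$ is exponential with mean one. By memorylessness, the second smallest value is at least $T_j+E_j$, where $E_j$ is exponential with mean one and independent of $T_j$. Row $j$ is chosen with probability proportional to $1/T_j$, and its lead is at least $\log(1+E_j/T_j)$.

For $M=1$, this gives $\Pr[g<\gamma]\le1-e^{-\gamma}\le\gamma$. For $M\ge2$, drop the selected row from the normalizing sum to obtain
\[
\Pr[g<\gamma]\le M\ \E\Big[\frac{\one\{E_1<(e^\gamma-1)T_1\}}{T_1}\Big]\ \E\Big[\Big(\sum_{j=2}^M\frac1{T_j}\Big)^{-1}\Big].
\]
The first expectation is the Frullani integral $\int_0^\infty(e^{-t}-e^{-e^\gamma t})\,dt/t=\gamma$.

The $i$-th smallest of $T_2,\dots,T_M$ has mean $\sum_{l=1}^i1/(M-l)\le i/(M-i)$. The harmonic mean is concave and increasing. By Jensen's inequality for the order statistics, the second expectation is at most
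\[
\Big(\sum_{i=1}^{M-1}\frac{M-i}i\Big)^{-1}=\Big(M\sum_{i=2}^M\frac1i\Big)^{-1}.
\]
Finally, $\sum_{i=2}^M1/i\ge\max\{1/2,\ \log M-1/2\}\ge(1+\log M)/4$.
\end{proof}

\end{document}
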